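# HOW LIKELY IS LOCK-IN UNDER ARTHUR'S LEARNING ALGORITHM?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Arthur (1990) showed that a learner whose action strengths are renormalized to $Ct^\nu$, with $0\le\nu<1$, locks in to each inferior action with positive probability. This paper finds the size of that probability for large $C$. For any number of actions and any bounded nonnegative payoffs with distinct positive means, lock-in to the $j$th best action has probability
$$\exp\{-(I_j+o(1))\,C^{1/(1-\nu)}\},$$
where $I_j$ is the value of a deterministic control problem. Given that the learner errs, it settles on the second-best action with probability exponentially close to one. For the calibrated value $\nu=0$, the paper also gives the exact prefactor for two actions, and algebraic bounds on every $I_j$ that become sharp as the payoff distributions draw together.

## INTRODUCTION

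To know that a learner can make a permanent mistake is not yet to know whether the mistake matters. We would also want to know how often it occurs, how fast caution reduces the risk, and whether the action wrongly adopted is nearly the best or much worse.

Arthur (1990) proposed a two-parameter model of choice among $N$ actions, in which $C$ sets the caution of the learner and $\nu$ the rate at which caution grows. His Theorem 1 says that for $\nu<1$ each inferior action is the limit with positive probability. His fit to human data, $C=31.1$ and $\nu=0$, falls in this range. He observed that the theorem leaves the size of the probability open, and explored it by simulation.

Later work has sharpened the conditions under which the probability is zero.¹ About its size when it is positive, the results I know are bounds. Norman (1968), for two actions and a constant step, and Lakshmivarahan and Thathachar (1976), for several actions, obtain them from exponentials of linear functions of the choice probabilities. The upper and lower exponents found this way do not in general agree. Oyarzun and Ruf (2014) extend the upper-bound method to a wide class of rules. For two actions with 0–1 payoffs and constant step $\gamma$, Lamberton, Pagès and Tarrès (2004) place the probability between $(1-x)^{1/(\phi_2\gamma)}$ and a multiple of $\gamma$, and leave the sharpness of these bounds open. Here $x$ is the initial probability of the better action and $\phi_2$ the mean payoff of the worse.

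In this paper I find the exact exponent, for every $N$, every inferior action and every $\nu<1$. It does not follow directly from finite-horizon large-deviation theory.² Lock-in depends on the whole infinite future, and it occurs at an unstable corner where the noise vanishes.

Section 2 describes the algorithm and states the two main theorems. Section 3 takes up the calibrated case $\nu=0$. The proofs are in the Appendix.

> ¹ See Lamberton, Pagès and Tarrès (2004), Hopkins and Posch (2005), and Tarrès and Vandekerkhove (2012). Arthur's companion claim of optimality at $\nu=1$ needs $C$ to be large enough. For two actions with 0–1 payoffs, the first of these papers shows that the condition is $C\ge\phi_2$.
>
> ² For that theory see Freidlin and Wentzell (1984), Dupuis and Kushner (1985), and Hult, Lindhe, Nyquist and Wu (2025). The weighted cost used below is of the kind found there. I also borrow the relative-entropy method of Dupuis and Ellis (1997), and the use of smoothed subsolutions as in Dupuis and Wang (2007).

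## 2. THE ALGORITHM AND ITS MISTAKES

### A. The Algorithm

Action $i\in\{1,\dots,N\}$ pays a random amount $\Phi(i)$, drawn afresh at each trial. It has law $F_i$, mean $\phi_i$, and generating function $M_i(s)=Ee^{s\Phi(i)}$. I assume throughout:

**(A1)** Payoffs lie in $[0,1]$.

**(A2)** $\phi_1>\phi_2>\dots>\phi_N>0$.

The bound 1 is only a choice of units. Unlike Arthur, I do not require payoffs to be bounded away from zero.

At trial $t=1,2,\dots$ the learner draws an action $A_t$ from the probability vector $p_t$, receives the payoff $X_t$, and sets
$$p_{t+1}=\frac{C_tp_t+X_te_{A_t}}{C_t+X_t},\qquad C_t=Ct^\nu,\quad 0\le\nu<1. \tag{1}$$
Here $e_i$ is the $i$th unit vector. The start $p_1=p$ is a fixed interior point of the simplex $\Sigma$. With 0–1 payoffs and $\nu=0$, this is the linear reward-inaction scheme with step $1/(C+1)$.

Write $L_j$ for the event $p_t\to e_j$. For large $C$, one of these events occurs almost surely (Lemma 1).

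### B. Dynamics of Unlikely Learning Paths

Put
$$n=C^{1/(1-\nu)},\quad \beta=\frac{\nu}{1-\nu},\quad \tau_t=\frac{t^{1-\nu}}{(1-\nu)C},\quad w(\tau)=((1-\nu)\tau)^\beta,$$
with $w\equiv1$ when $\nu=0$. Then
$$C_t=nw(\tau_t),\qquad n\int_{\tau_{t-1}}^{\tau_t}w=1,\qquad \tau_{t+1}-\tau_t\le \frac1{C_t}\le\tau_t-\tau_{t-1}. \tag{2}$$
Thus $\tau$ is the clock on which beliefs move, and about $nw(\tau)$ trials occur per unit of it.

At beliefs $x$, the pair (action, payoff) has law $\pi_x(i,dz)=x_iF_i(dz)$. A run of luck makes the pairs look as if they came from another law. Call a measurable family $(\mu_\tau)$ of laws on $\{1,\dots,N\}\times[0,1]$ a *plan*. Its *path* solves
$$\dot x=b(x,\mu_\tau),\qquad b(x,\mu)=\sum_i\int z\,(e_i-x)\,\mu(i,dz).$$
Its *running cost* is the relative entropy $D(\tau)=D(\mu_\tau\|\pi_{x(\tau)})$.

Let $y_j(x)=x_1+\dots+x_{j-1}$ be the weight on actions better than $j$. Call a plan *$j$-admissible* if $y_j\to0$ along its path. Define
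$$I_j=\inf\Big\{\int_0^\infty w(\tau)D(\tau)\,d\tau:\ \text{$j$-admissible plans with } x(0)=p\Big\}. \tag{3}$$

### C. The Probability of Lock-In

The first theorem says that the cheapest way of extinguishing the better actions determines the probability of lock-in.

**Theorem 1.** *For every $0\le\nu<1$ and every $j\ge2$,*
$$\lim_{C\to\infty}C^{-1/(1-\nu)}\log P(L_j)=-I_j .$$

Which mistake is the likeliest? One might expect a poor action with occasional jackpots, or one favored at the outset, to be a greater danger than a steady runner-up. For large $C$ this never happens.

**Theorem 2.** *We have*
$$0=I_1<I_2<I_3\le\dots\le I_N<\infty,$$
*and all the inequalities are strict if $\nu>0$. Consequently, for some $c>0$ and all large $C$,*
$$P(L_2\mid p_t\not\to e_1)\ge1-\exp\{-c\,C^{1/(1-\nu)}\}.$$

## 3. THE CALIBRATED CASE

Now let $\nu=0$. With two actions the probability itself, and not only its logarithm, can be found asymptotically.³ For $0<x<1$, let $\lambda=\lambda(x)$ be the positive root of
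$$xM_1(-(1-x)\lambda)+(1-x)M_2(x\lambda)=1. \tag{4}$$
Put
$$\rho(x)=\frac{\lambda\,(M_1''-M_2'')-\tfrac12\lambda'\,[(1-x)M_1''+xM_2'']}{M_2'-M_1'},$$
where derivatives of $M_1$ are evaluated at $-(1-x)\lambda$ and those of $M_2$ at $x\lambda$.

**Theorem 3.** *If $N=2$ and $\nu=0$, then*
$$P(L_2)=\big(1+O(1/C)\big)\exp\Big\{-C\int_0^{p(1)}\lambda+\int_0^{p(1)}\rho\Big\}.$$

With more actions, the case of most interest is that of closely clustered payoffs, where Arthur's simulations found lock-in to be common. Let $u_1(x)\ge\dots\ge u_{N-1}(x)$ be the roots of
$$\sum_i x_i\prod_{l\ne i}(u-\phi_l)=0, \tag{5}$$
and set $S_j(x)=\sum_{k<j}(\phi_k-u_k(x))$.⁴ Let $\delta=\phi_1-\phi_N$. Let $v_-$ and $v_+$ be the least and greatest of the second moments $v_i=E\Phi(i)^2$.

**Theorem 4.** *If $\nu=0$ and $j\ge2$, then*
$$\frac{2S_j(p)}{v_++\delta/\sqrt{p(j)}}\ \le\ I_j\ \le\ \frac{2S_j(p)}{v_--2\delta},$$
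*where the upper bound assumes $v_->2\delta$.*

**Example.** Take three equally likely actions with means a small distance $g$ apart and second moments close to $v$. The roots of (5) are $\phi_2\pm g/\sqrt3$. Hence $I_2\approx0.85\,g/v$ and $I_3\approx2g/v$. With only the top two actions, again equally likely, $I_2\approx g/v$. So the third action makes error exponentially more likely, although it is almost never the action wrongly adopted.

> ³ Pemantle and Skyrms (2004) integrate a root like that of (4) to find the exponent of an absorption time in another one-dimensional reinforcement model. The correction $\rho$ is of the usual WKB type.
>
> ⁴ These roots are the classical elliptic coordinates of Jacobi and Neumann. For $N=2$, the exponent $2S_2/v$ corresponds to the one in Kimura's (1962) fixation formula. Yuzbashyan, Feigel and Morozov (2026) treat fixation for the multi-allele diffusion. No diffusion result is used here.

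## 4. CONCLUSIONS

Lock-in is possible for all $\nu<1$, but the value of $\nu$ governs how rare it is. The risk falls exponentially in $C$ when $\nu=0$, and exponentially in $C^2$ when $\nu=1/2$. A cautious learner that does err almost always takes the runner-up. This gives precise support to Arthur's suggestion that inferior outcomes stay close to the optimum.

Two questions are left open. I have found the prefactor only for $N=2$ and $\nu=0$. And when $\nu=0$, I have not determined whether $I_j=I_{j+1}$ can occur for some $j\ge3$.

## APPENDIX

Below, $K$ and $c$ are positive constants that do not depend on $C$ and may change from line to line. A constant $K_T$ may also depend on a horizon $T$. The history before trial $t$ is $\mathcal F_t$. Put
$$\Delta=\min_i(\phi_i-\phi_{i+1}),\qquad d(x)=1-\sum_ix_i^2 .$$
For a law $\mu$, write $r_i=\int z\,\mu(i,dz)$ and $m=\sum r_i\le1$, so that $b=r-mx$. Coordinatewise,
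$$x(\tau+u)\ge e^{-u}x(\tau),\qquad p_{t+1}\ge e^{-\tau_t}p. \tag{6}$$

I use three standard properties of relative entropy (Dupuis and Ellis, 1997): joint convexity, the chain rule, and, for bounded $f$,
$$\int f\,d\mu\le D(\mu\|\pi)+\log\int e^f d\pi, \tag{7}$$
with equality when $d\mu\propto e^fd\pi$. By (7),
$$H(x,\theta):=\log\sum_ix_iM_i(\theta_i-\theta\cdot x)=\max_\mu\{\theta\cdot b(x,\mu)-D(\mu\|\pi_x)\}. \tag{8}$$
This function is convex in $\theta$ and unchanged when a constant is added to all coordinates of $\theta$.

Suppose the coordinates of $\theta$ lie in an interval of length one. Since $e^s\le1+s+s^2$ for $|s|\le1$,
$$H(x,-\theta)\le \operatorname{Var}_x\theta-\operatorname{Cov}_x(\theta,\phi), \tag{9}$$
where moments are taken with weights $x_i$. Take first $\theta_i=\Delta1_{\{i<j\}}$, which makes the right side nonpositive, and then $\theta=\phi/2$. We obtain
$$D\ge-\Delta\,\dot y_j\ \text{ along every path},\qquad H(x,-\phi/2)\le-\Delta^2d(x)/8. \tag{10}$$

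The first lemma is a version of Norman's (1968) argument.

**Lemma 1.** *Run (1) with any nondecreasing, $\mathcal F_t$-measurable $C_t\ge2/\Delta$ such that $C_1$ is constant and $\sum1/C_t=\infty$. Then $p_t$ converges almost surely to a vertex, and $P(p_t\not\to e_1)\le\exp\{-\Delta C_1p(1)/2\}$.*

*Proof.* We have $p_{t+1}-p_t=X_t'(e_{A_t}-p_t)/C_t$, where $X'_t=C_tX_t/(C_t+X_t)$ lies in $[X_t-1/C_t,X_t]$. The means of these modified payoffs keep their order, with gaps at least $\Delta/2$.

So each $y_j(p_t)$ is a bounded submartingale with expected increment at least $\Delta y_j(1-y_j)/(2C_t)$. It converges and these increments are summable, so its limit is 0 or 1.

Now apply (9) to the modified payoffs with $\theta=\Delta C_1e_1/(2C_t)$. This shows that $\exp\{-\Delta C_1p_t(1)/2\}$ is a supermartingale, which gives the bound. ◊

Fix $j\ge2$ and write $y=y_j$. For $1\le T\le\infty$, let $w_T(\tau)=w(\tau\wedge T)$. Let $V^T(\tau,x)$ be the infimum of $\int_\tau^\infty w_TD$ over $j$-admissible plans starting from $x$ at time $\tau$. Let $W(x)$ be the same infimum with weight 1; this is the case $\nu=0$ of $V^T$.

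Then $I_j=V^\infty(0,p)$, and $V^T=w(T)W$ for $\tau\ge T$. Joining plans shows that $f=V^T$ satisfies, along every path,
$$f(\tau,x(\tau))\le\int_\tau^{\tau'}wD+f(\tau',x(\tau')). \tag{11}$$

**Lemma 2.**

*(a) $V^T(\tau,x)\le Kw_T(\tau\vee1)\,y(x)$, with $K$ independent of $T$.*

*(b) Let $T<\infty$. If $x'\ge(1-\epsilon)x$ and $\epsilon\le1/2$, then $V^T(\tau,x')\le V^T(\tau,x)+K_T\epsilon$. Moreover $V^T$ is nondecreasing in $\tau$ and uniformly continuous on $[\sigma,\infty)\times\Sigma$ for each $\sigma>0$.*

*(c) $V^T(0,p)\to I_j$ as $T\to\infty$.*

*Proof.* (a) Use the feedback plan given by $\pi_x$ conditioned on the action being at least $j$. If $y=1$ initially, use the constant plan $\pi_{e_N}$. After time $u$, the weight $y$ is at most $y(x)e^{-\phi_Nu}$. By convexity,
$$D=-\log(1-y)\le-y(x)\log(1-e^{-\phi_Nu}).$$
Integrate, using $w_T(\tau+u)\le w_T(\tau\vee1)(1+u)^\beta$.

(b) Take an admissible plan from $(\tau,x)$ with cost within 1 of the infimum. By (a), $\int_{\tau+1}^\infty D\le K_T$. By (7) with $f=-z$, we have $m\ge\phi_N/2-D$. Hence
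$$\ell(u):=\exp\Big(-\int_\tau^um\Big)\le K_Te^{-\phi_N(u-\tau)/2}.$$
The same plan started from $x'$ has path $x'(u)=x(u)+\ell(u)(x'-x)$, so it is again admissible.

Put $\theta_i=\ell(u)x_i/x_i(u)\in[0,1]$, with $0/0=0$. Then $x_i'(u)\ge(1-\epsilon\theta_i)x_i(u)$. By (7), the running cost rises by at most
$$2\epsilon\int\theta_i\,d\mu\le2\epsilon\,[D+(e-1)\ell(u)].$$
Integrating against $w_T$ proves the first claim.

Shifting a plan in time gives
$$V^T(\tau,x)\le V^T(\tau+h,x)\le(1+h/\tau)^\beta V^T(\tau,x). \tag{12}$$
Now suppose $\max_i|x_i-x_i'|\le\epsilon/N$, and let $\bar e$ be the uniform vector. The constant plan $\pi_q$ with $q_i\propto1/\phi_i$ carries $x'$ to
$$(1-\epsilon)x'+\epsilon\bar e\ge(1-\epsilon)x$$
in time at most $2\epsilon/\phi_N$. Its running cost after time $u$ is at most $\log N-\log(1-e^{-\phi_Nu})$, which is integrable at 0.

By (11), (12) and the first claim, $V^T(\tau,x')\le V^T(\tau,x)+o(1)$ as $\epsilon\to0$, uniformly for $\tau\ge\sigma$. Symmetry and (12) give uniform continuity.

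(c) Clearly $V^T(0,p)\le I_j$, with equality if $\nu=0$. Let $\nu>0$. Take an admissible plan with $w_T$-cost $J\le I_j+1$, and put $R(\tau)=\int_\tau^\infty D$. Then
$$\int_0^Tw'R=J,\qquad \int_1^Tw'/w=\beta\log T.$$
So $w(\tau)R(\tau)\le J/(\beta\log T)$ at some $\tau\in[1,T]$. By (10), $y\le R/\Delta$ there. Switching at that time to the plan in (a) gives $I_j\le J+K/\log T$. ◊

The value functions need not be differentiable. The next lemma smooths them up to the boundary of the simplex. Let $\Theta$ and $Z$ be independent, with smooth densities compactly supported in $(0,1)$ and in the interior of $\Sigma$.

**Lemma 3.** *Let $f$ be bounded and uniformly continuous on $[\sigma,\infty)\times\Sigma$, and satisfy (11). For $\tau\ge2\sigma$ and small $\epsilon$, put*
$$f_\epsilon(\tau,x)=Ef(\tau-\epsilon\Theta,(1-\epsilon)x+\epsilon Z).$$
*Then $f_\epsilon$ is smooth and converges uniformly to $f$ as $\epsilon\to0$. Uniformly for $x\in\Sigma$ and bounded $\tau$,*
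$$wH(x,-\nabla f_\epsilon/w)-\partial_\tau f_\epsilon\le o(1).$$

*Proof.* The first two claims are standard properties of convolution. Fix $\mu$ with $D(\mu\|\pi_x)<\infty$, and let $\psi_u$ be the flow of $\dot x=r-mx$. It is affine, so
$$\psi_u((1-\epsilon)x+\epsilon Z)=(1-\epsilon)\psi_ux+\epsilon\psi_uZ\ge(1-\epsilon)e^{-u}x .$$
Averaging (11) therefore gives
$$f_\epsilon(\tau,x)\le h\,w(\tau+h)\,[D(\mu\|\pi_x)+2\epsilon+h]+Ef(\tau+h-\epsilon\Theta,(1-\epsilon)\psi_hx+\epsilon\psi_hZ).$$

The laws of $\psi_hZ$ and $Z$ differ in total variation by at most $Kh$, uniformly in $\mu$. Also, varying $Z$ over $\Sigma$ changes the argument of $f$ by at most $2\epsilon$. So the last expectation is at most $f_\epsilon(\tau+h,\psi_hx)+Kh\,\omega(2\epsilon)$, where $\omega$ is the modulus of continuity of $f$.

Divide by $h$ and let $h\to0$:
$$-\partial_\tau f_\epsilon-\nabla f_\epsilon\cdot b(x,\mu)-wD(\mu\|\pi_x)\le2\epsilon w+K\omega(2\epsilon).$$
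Maximize over $\mu$, using (8). ◊

An error of $o(1)$ per unit time would still accumulate over an infinite horizon. I remove it by flattening the function near the vertices and adding a little of the mean payoff.

**Lemma 4.** *For each $\eta>0$, whenever $C_t$ is large enough,*
$$P(L_j\mid\mathcal F_t)\le\exp\{-C_t(W(p_t)-\eta)\}.$$

*Proof.* Take $\eta<1$. Let $\chi(s)$ be the Lebesgue measure of
$$[0,s]\setminus\bigcup_k[W(e_k)-\eta,\,W(e_k)+\eta].$$
This function is nondecreasing and 1-Lipschitz, so $f=\chi\circ W$ satisfies (11) with weight 1. Also $|f-W|\le2N\eta$. Since $W$ is continuous, $f$ is constant near each vertex.

For small $\epsilon$, $f_\epsilon$ is then constant on fixed neighborhoods of the vertices, outside which $d$ is bounded below. Lemma 3 gives $H(x,-\nabla f_\epsilon)\le o(1)\,d(x)$. Put
$$U=(1-\eta)f_\epsilon+\eta\,\phi\cdot x/2 .$$
By convexity and (10), we can fix $\epsilon$ so that
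$$H(x,-\nabla U)\le-\eta\Delta^2d(x)/16,\qquad |U-W|\le K_0\eta,$$
with $K_0$ independent of $\eta$.

For $s\ge t$, Taylor's formula gives
$$C_s[U(p_{s+1})-U(p_s)]=X_s\nabla U(p_s)\cdot(e_{A_s}-p_s)+O(|e_{A_s}-p_s|_1/C_s).$$
Since $\sum_ix_i|e_i-x|_1=2d(x)$,
$$E\big[e^{-C_s[U(p_{s+1})-U(p_s)]}\mid\mathcal F_s\big]\le e^{-\eta\Delta^2d(p_s)/16}+Kd(p_s)/C_s\le1$$
once $C_t$ is large. By Jensen's inequality, the bound 1 persists with $C_t\le C_s$ in the exponent.

Thus $e^{-C_tU(p_s)}$, $s\ge t$, is a supermartingale. On $L_j$ we have $U(p_s)\to U(e_j)\le K_0\eta$, because $W(e_j)=0$. This proves the lemma with $2K_0\eta$ in place of $\eta$, which suffices. ◊

**Proof of Theorem 1.**

*Upper bound.* Fix $T<\infty$ and small $\sigma,\eta>0$. By Lemmas 2 and 3 there is a smooth $F$ on $[2\sigma,T+1]\times\Sigma$ with
$$|F-V^T|\le\eta,\qquad wH(x,-\nabla F/w)-\partial_\tau F\le\eta .$$
Let $t_0$ and $t_1$ be the first trials with $\tau_t\ge2\sigma$ and $\tau_t\ge T$. Write $F_t=F(\tau_t,p_t)$. There are $O(n)$ trials between $t_0$ and $t_1$, and for these $\tau_{t+1}-\tau_t=1/C_t+O(n^{-2})$. Hence
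$$n(F_{t+1}-F_t)=\frac{\partial_\tau F+X_t\nabla F\cdot(e_{A_t}-p_t)}{w(\tau_t)}+O(1/n),$$
and so
$$E[e^{-n(F_{t+1}-F_t)}\mid\mathcal F_t]\le\exp\{n\eta/C_t+O(1/n)\}.$$
By (2), $Ee^{-nF_{t_1}}\le e^{n\eta T+O(1)}Ee^{-nF_{t_0}}$.

Also by (2), no coordinate of $p_{t_0}$ exceeds that of $p$ by more than $2\sigma$. So $p\ge(1-K\sigma)p_{t_0}$, and Lemma 2(b) gives
$$F_{t_0}\ge V^T(0,p)-K_T\sigma-\eta .$$
At the other end, Lemma 4 and the identity $V^T=w(T)W$ give $P(L_j)\le e^{nK_T\eta}Ee^{-nF_{t_1}}$. Together these yield
$$\limsup n^{-1}\log P(L_j)\le-V^T(0,p)+K_T(\sigma+\eta).$$
Let $\sigma,\eta\to0$, and then let $T\to\infty$ using Lemma 2(c).

*Lower bound.* Take a $j$-admissible plan from $p$ with finite cost $J$. Fix $T\ge1$, and let $s$ be the last trial with $\tau_s\le T$. Define a new law $Q$ for the trials in two stages:

- For $t\le s$, draw $(A_t,X_t)$ independently from $\mu^t=n\int_{\tau_{t-1}}^{\tau_t}\mu_\tau w(\tau)\,d\tau$.
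- For $t>s$, draw it from $\pi_{p_t}$ conditioned on $A_t\ge j$.

In the first stage, $p_{t+1}-p_t$ equals $b(p_t,\mu^t)/C_t$, plus a martingale increment of size $O(1/C_t)$, plus $O(C_t^{-2})$. With $h_t=\tau_t-\tau_{t-1}$, the path satisfies
$$x(\tau_t)-x(\tau_{t-1})=b(x(\tau_{t-1}),\mu^t)/C_t+O(h_t^2+h_t-1/C_t).$$
By (2), the errors and the martingale variances each sum to at most $K_T/C$. Doob's and Gronwall's inequalities give $\max_{t\le s}|p_{t+1}-x(\tau_t)|\to0$ in $L^1(Q)$.

By (6), all coordinates in this stage are bounded away from zero. By convexity,
$$D(\mu^t\|\pi_{p_t})\le n\int_{\tau_{t-1}}^{\tau_t}w(\tau)\Big[D(\tau)+\max_i\log\frac{x_i(\tau)}{p_t(i)}\Big]d\tau .$$
So the first stage contributes at most $n(J+o(1))$ to $D(Q\|P)$.

In the second stage $y(p_t)$ is nonincreasing, and trial $t$ contributes the expectation of
$$-\log(1-y(p_t))\le \frac{y(p_t)}{1-y(p_{s+1})}.$$
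Moreover $E_Q[y(p_{t+1})\mid\mathcal F_t]\le y(p_t)(1-\phi_N/(2C_t))$. By (2),
$$\sum_{t>s}E_Q[y(p_t)\mid\mathcal F_{s+1}]\le y(p_{s+1})\sum_{t>s}e^{-\phi_N(\tau_t-\tau_{s+1})/2}\le Kn\,w(T)\,y(p_{s+1}).$$
Writing $Y=y(x(T))$, the chain rule gives
$$\limsup n^{-1}D(Q\|P)\le J+Kw(T)Y/(1-Y). \tag{13}$$

In the second stage, the relative weights of actions $j,\dots,N$ follow (1) with the nondecreasing sequence $C_t(1-y(p_t))$ in place of $C_t$. By (6), $C_{s+1}p_{s+1}(j)\to\infty$ uniformly. Lemma 1, applied conditionally, gives $Q(L_j)\to1$.

Finally, (7) implies
$$Q(L_j)\log(1/P(L_j))\le D(Q\|P)+\log2 .$$
So the right side of (13) bounds $\limsup n^{-1}\log(1/P(L_j))$. By (10), $\Delta w(T)Y\le\int_T^\infty wD$, which tends to 0 as $T\to\infty$. Taking the infimum over plans completes the proof. ◊

To compare different actions, write $V_j$ for $V^\infty$ with target $j$. I proceed by two operations on plans. The first adds weight to an action that is allowed to survive.

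**Lemma 5.** *If $z\in\Sigma$ is supported on $\{j,\dots,N\}$ and $0\le\alpha<1$, then*
$$V_j(\tau,(1-\alpha)x+\alpha z)\le V_j(\tau,x).$$

*Proof.* By iteration it is enough to take $z=e_k$ with $k\ge j$. Given an admissible plan from $x$, let $\alpha$ evolve by $\dot\alpha=\alpha(1-\alpha)(\phi_k-m)$. Set
$$x'=(1-\alpha)x+\alpha e_k,\qquad \mu'=(1-\alpha)\mu+\alpha\pi_{e_k}.$$
Substitution gives $b(x',\mu')=(1-\alpha)\dot x+\dot\alpha(e_k-x)=\dot x'$. Since $y_j(x')\le y_j(x)$, the new plan is admissible. Joint convexity gives $D(\mu'\|\pi_{x'})\le(1-\alpha)D(\mu\|\pi_x)$. ◊

The second operation deletes action $j$ from a plan that suppresses it. This saves the cost of the suppression.

**Lemma 6.** *There are $\eta,c>0$ with the following property. Let $2\le j<N$ and $\sigma\ge1$. If a $(j+1)$-admissible plan from $(\sigma,x)$ has cost $J\le\eta w(\sigma)$, then*
$$V_j(\sigma,x)\le J-c\,w(\sigma)x_j .$$

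*Proof.* Integrals run over $[\sigma,\infty)$ unless marked. Take $\eta\le\Delta^2/8$. Then $\int D\le\eta$, and (10) gives $y_{j+1}\le\Delta/8$ along the path.

Put $a=x_j(\tau)$ and $q=\mu_\tau(\{j\}\times[0,1])$. Let $\tilde x$ and $\tilde\mu$ be $x$ and $\mu$ conditioned on the action not being $j$; when $q=1$, take $\tilde\mu=\pi_{\tilde x}$. By the chain rule,
$$D=D_*+(1-q)D(\tilde\mu\|\pi_{\tilde x}),$$
where $D_*$ is the relative entropy after all outcomes with action other than $j$ are merged into one. Let $G=\int D_*\le\eta$.

With $s=\Delta/4$, apply (7) to $-sz1_{\{i=j\}}$ on the merged space, and to $sz$ on the full space. This gives
$$r_j\ge a(\phi_j-s/2)-D_*/s,\qquad m\le\phi\cdot x+s+D/s .$$
Since $\phi\cdot x\le\phi_{j+1}+\Delta/8$,
$$\dot a=r_j-ma\ge\Delta a/2-(D_*+aD)/s .$$
As $a\to0$, integration gives
$$a(\tau)+\frac\Delta2\int_\tau^\infty a\le\frac{G+\eta\sup a}{s}.$$
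Since $\eta/s\le1/2$, it follows that
$$\sup a+\int a\le KG. \tag{14}$$

Direct differentiation gives
$$\frac{d\tilde x}{d\tau}=\frac{1-q}{1-a}\,b(\tilde x,\tilde\mu).$$
Introduce the clock $\tilde\tau=\sigma+\int_\sigma^\tau(1-q)/(1-a)$. By (7), $q\le D+(e-1)a$, so $q$ is integrable and $\tilde\tau\to\infty$. On this clock, using a generalized inverse, $\tilde\mu$ is a $j$-admissible plan with path $\tilde x$.

By (14), $\tilde\tau\le\tau+2\int a\le(1+KG)\tau$. So the new plan costs
$$\int w(\tilde\tau)\frac{D-D_*}{1-a}\,d\tau\le(1+KG)\int w\,(D-D_*)\le J-(1-K\eta)\,w(\sigma)G .$$
The constant $K$ does not depend on $\eta$, so we may require $K\eta\le1/2$. By (14), $G\ge x_j(\sigma)/K$. This proves the stated bound for $V_j(\sigma,\tilde x(\sigma))$. Lemma 5 transfers it to $V_j(\sigma,x(\sigma))$. ◊

**Proof of Theorem 2.** The weak inequalities follow from (3), and finiteness from Lemma 2(a). The plan $\mu=\pi_x$ shows $I_1=0$. By (6) and (10), $I_2\ge w(1)\Delta p(1)/e>0$.

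Let $\nu>0$ and $2\le j<N$. Choose $\sigma\ge1$ with $\eta w(\sigma)\ge I_{j+1}+1$. Lemma 6 applies at time $\sigma$ to every nearly optimal plan for $I_{j+1}$. With (6), it gives
$$I_j\le I_{j+1}-c\,w(\sigma)p(j)e^{-\sigma}.$$

Now let $\nu=0$ and $N\ge3$. Take a 3-admissible plan of cost $J\le I_3+1$. Fix a large $T$, independent of the plan. If $\int_T^\infty D\le\eta$, Lemma 6 gives $I_2\le J-cp(2)e^{-T}$.

Suppose instead that $\int_T^\infty D>\eta$. By (8) and (10),
$$D\ge\Delta^2d(x)/8-\phi\cdot\dot x/2,$$
so $\int_0^Td\le K$. Hence at some time $\sigma\le T$, some coordinate satisfies $1-x_k\le d(x)\le K/T$. There are two cases.

*Case $k\ge2$.* Switch at time $\sigma$ to the plan of Lemma 2(a). For large $T$ this gives $I_2\le J-\eta+K/T\le J-\eta/2$.

*Case $k=1$.* Let $\kappa=\min_ip(i)$, and take $T$ so large that $K/T\le\kappa/2$. At some later time the path reaches a point $x^*$ with $x^*_1=1-\kappa$. By (10), it has spent at least $\Delta\kappa/2$ by then. Now $x^*_1\ge p(1)$, and $x^*_i\le p(i)$ for $i\ge2$. So $p$ is a mixture of $x^*$ and a vector supported on $\{2,\dots,N\}$. Since $V_2$ does not depend on time, Lemma 5 gives
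$$I_2\le V_2(0,x^*)\le J-\Delta\kappa/2 .$$

In every case the saving is independent of the plan, so $I_2<I_3$. The last claim of the theorem follows from Theorem 1 and Lemma 1. ◊

**Proof of Theorem 3.** Put $m_i(s)=(M_i(s)-1)/s$, with $m_i(0)=\phi_i$. This function is smooth, has positive derivative, and increases from 0 to $\infty$. Equation (4) reads
$$m_1(-(1-x)\lambda)=m_2(x\lambda).$$
Since $\phi_1>\phi_2$, it has a unique positive root for each $x\in[0,1]$. The root is smooth by the implicit function theorem. By strict convexity, $M_1'\le m_1=m_2\le M_2'$ at these arguments, with at least one inequality strict. So $M_2'-M_1'\ge c$ on $[0,1]$, and $\rho$ is smooth.

Let $x=p_t(1)$ and $\xi=X_t(1_{\{A_t=1\}}-x)$. The next state is $x'=x+\xi/(C+X_t)$. For a constant $B$, and $C\ge B$, define
$$f_\pm(x)=\exp\Big\{-C\int_0^x\lambda+\int_0^x\rho\pm Bx/C\Big\}.$$
Taylor's formula gives, with an error constant independent of $B$,
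$$\frac{f_\pm(x')}{f_\pm(x)}=e^{-\lambda\xi}\Big[1+\frac{\lambda X_t\xi-\lambda'\xi^2/2+\rho\xi}{C}\pm\frac{B\xi}{C^2}+O\Big(\frac{|\xi|}{C^2}\Big)\Big].$$
Given $x$, we have $Ee^{-\lambda\xi}=1$ and $E|\xi|\le2x(1-x)$. Also
$$\begin{aligned}
E\,\xi e^{-\lambda\xi}&=x(1-x)(M_1'-M_2'),\\
E\,X_t\xi e^{-\lambda\xi}&=x(1-x)(M_1''-M_2''),\\
E\,\xi^2e^{-\lambda\xi}&=x(1-x)[(1-x)M_1''+xM_2''].
\end{aligned}$$
The term in $1/C$ therefore has mean zero, by the choice of $\rho$. For $B$ large, the term in $B$ dominates the error. So $f_+(p_t(1))$ is a supermartingale and $f_-(p_t(1))$ is a submartingale.

Since $f_\pm(0)=1$, Lemma 1 and bounded convergence give
$$f_-(p(1))-f_-(1)\le P(L_2)\le f_+(p(1)).$$
The ratio $f_-(1)/f_-(p(1))$ is exponentially small in $C$, and the theorem follows. ◊

**Proof of Theorem 4.** For interior $x$, the roots of (5) are the zeros of $\sum_ix_i/(\phi_i-u)$, so $\phi_{k+1}<u_k<\phi_k$. They extend continuously to $\Sigma$. Where $y_j=0$, the numbers $\phi_1,\dots,\phi_{j-1}$ are roots, and so $S_j=0$.

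For interior $x$, define
$$B_k=\sum_i\frac{x_i}{(\phi_i-u_k)^2},\qquad g^k_i=\frac1{B_k(\phi_i-u_k)}.$$
Implicit differentiation gives $\nabla u_k=-g^k$. Under the weights $x$, each $g^k$ has mean zero. Partial fractions show that distinct $g^k$ are orthogonal, and
$$E_x[g^k\phi]=E_x[(g^k)^2]=1/B_k .$$
These $N-1$ vectors span the mean-zero vectors. Hence $\phi-\phi\cdot x=g+h$, where
$$g=\sum_{k<j}g^k=\nabla S_j,\qquad h=\sum_{k\ge j}g^k,\qquad E_x[gh]=0 .$$

Term by term, $g_j\le g_i\le0$ for $i\ge j$, and $0\le h_i\le h_j$ for $i\le j$. It follows that $g_j\le g_i\le\delta$ for all $i$. Also
$$\frac{x_jg_j^2}{1-x_j}\le E_xg^2\le\operatorname{Var}_x\phi\le(1-x_j)\delta^2,$$
so $g_j\ge-(1-x_j)\delta/\sqrt{x_j}$.

*Lower bound.* Take an admissible path from $p$; it stays interior by (6). Let $\tilde x$ be $x$ conditioned off $j$. Put $\hat x=x$ if $x_j\ge p(j)$, and otherwise put
$$\hat x=(1-p(j))\tilde x+p(j)e_j .$$
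Then $S_j(\hat x)$ runs from $S_j(p)$ to 0. Almost everywhere its derivative is $\gamma\cdot\dot x$. In the first case $\gamma=g$. In the second case, with $g$ and $h$ evaluated at $\hat x$,
$$\gamma_j=0,\qquad\gamma_i=\kappa\,(g_i-\tilde x\cdot g)\quad(i\ne j),\qquad\kappa=\frac{1-p(j)}{1-x_j}\le1 .$$

In both cases, with $\delta'=\delta/\sqrt{p(j)}$,
$$E_x\gamma=0,\qquad\gamma_i\ge-\delta',\qquad E_x[\gamma\phi]\ge E_x\gamma^2 .$$
In the first case these are immediate. In the second, the bound on $\gamma_i$ follows from $g_i-\tilde x\cdot g\ge g_j/(1-p(j))$. For the last inequality, note that
$$0=E_{\hat x}[gh]=(1-p(j))\operatorname{Cov}_{\tilde x}(g,h)+\frac{p(j)}{1-p(j)}\,g_jh_j .$$
Since $g_jh_j\le0$, we get $\operatorname{Cov}_{\tilde x}(g,\phi)\ge\operatorname{Var}_{\tilde x}g$. This suffices because $\kappa\le1$.

Take $\lambda=2/(v_++\delta')$. The inequality $e^s-1-s\le s^2/(2-2a/3)$, valid for $s\le a$ and $0\le a<3$, gives
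$$H(x,-\lambda\gamma)\le-\lambda E_x[\gamma\phi]+\frac{\lambda^2v_+E_x\gamma^2}{2-2\lambda\delta'/3}\le0 .$$
By (8), $D\ge-\lambda\gamma\cdot\dot x$. Integrating gives $I_j\ge\lambda S_j(p)$.

*Upper bound.* Use the feedback plan $d\mu=f\,d\pi_x/\Gamma$, where
$$f(i,z)=1-2g_iz/v_i\ge1-2\delta/v_->0,\qquad\Gamma=\int f\,d\pi_x .$$
The factor $\Gamma$ is bounded, since $E_x|g|\le\delta$. The path solves $\dot x_i=x_i(h_i-g_i)/\Gamma$, and by (6) it stays interior for all time.

Along it, $\dot u_k=1/(\Gamma B_k)$ for $k<j$, and $\dot u_k=-1/(\Gamma B_k)$ for $k\ge j$. So all the roots converge. So does $x$, because
$$x_i=\frac{\prod_k(\phi_i-u_k)}{\prod_{l\ne i}(\phi_i-\phi_l)}.$$
Since $\sum_k|\dot u_k|=\operatorname{Var}_x\phi/\Gamma$ is integrable, the limit is a vertex $e_l$. If $l<j$, then $u_{j-1}\to\phi_j$. This is impossible, since $u_{j-1}$ starts above $\phi_j$ and increases. So the plan is $j$-admissible.

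Finally, using $\Gamma\log\Gamma\ge\Gamma-1$ and Taylor's formula,
$$\Gamma D\le\int(f\log f-f+1)\,d\pi_x\le\frac{\int(f-1)^2d\pi_x}{2(1-2\delta/v_-)}\le\frac{2E_xg^2}{v_--2\delta}.$$
Since $\dot S_j=-E_xg^2/\Gamma$, integration gives the upper bound. ◊
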